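\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}

\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hI}{\widehat{\mathcal I}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
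\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Determinantal sampling on general spaces:\\ optimal rates from the spectrum alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tran, Gupta and Ghosh showed that determinantal point processes (DPPs) reduce variance on abstract Dirichlet spaces. In spectral dimension $m$, their theorem yields the rate $n^{-1/2-1/(2m)}$. This requires a Weyl law with sharp remainder, a carr\'e du champ, and a bounded observable with bounded energy density. We improve the rate to $n^{-1/2-1/m}$, the optimal exponent, and remove all three requirements. On every Dirichlet probability space with $O(\lambda^{m/2})$ eigenvalues below $\lambda$, we construct one projection DPP with at most $n$ points whose unbiased estimator attains this rate for all observables of finite energy. Earlier determinantal samplers with this rate rely on the metric geometry of the space. Ours comes from a converse to Neumann bracketing: polynomial growth of the eigenvalues of a Markov generator implies that piecewise constant functions approximate at the same rate as eigenfunctions.

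We also sharpen the variance bound for the original spectral DPP. Half a derivative in $L^2$ suffices, and no Weyl remainder is needed if the rank is averaged or suitably chosen. A matching lower bound on every closed manifold shows that this estimate is sharp, and that the faster rate cannot be reached without changing the kernel.
\end{abstract}

\tableofcontents

\section{Introduction}

Quadrature rules, minibatches and coresets all replace an average over a large space by a weighted sum over a few points. When each evaluation is expensive, it pays to choose these points jointly. How much can be gained depends on what is known about the space.

Concretely, let $\mu$ be a probability measure on $\X$, and suppose that $\int f\d\mu$ is to be estimated from $n$ values of $f$. Independent samples give a root mean square error (RMSE) of order $n^{-1/2}$. On an $m$-dimensional cube, the best randomized methods for functions with one derivative in $L^2$ have RMSE of order $n^{-1/2-1/m}$ \cite{Novak}. We ask whether a determinantal sampler can reach this exponent on a space about which we know only the eigenvalues of a diffusion operator.

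\subsection{Determinantal sampling: background and earlier work}

\paragraph{Projection DPPs.}
The kernel $\K$ of a rank-$n$ orthogonal projection on $L^2(\mu)$ defines a random $n$-point set $\cS$ with joint density $\det[\K(x_i,x_j)]/n!$ \cite{HKPV}. We write
\[
\cS(f):=\sum_{x\in\cS}f(x),\qquad \hI_\K(f):=\sum_{x\in\cS}\frac{f(x)}{\K(x,x)} .
\]
If $\K(x,x)>0$ almost everywhere, then $\hI_\K(f)$ is unbiased for $\int f\d\mu$. Bardenet and Hardy \cite{BH} obtained the RMSE $n^{-1/2-1/(2m)}$ for this estimator on the cube.

\paragraph{Spectral DPPs.}
Tran, Gupta and Ghosh \cite{TGG} study the DPP $\cS_n$ defined by the first $n$ eigenfunctions of a Markov generator $\L$ with carr\'e du champ $\Gamma$. Their main result \cite[Theorem 2.1]{TGG} is
\begin{equation}\label{eq:source}
\var[\cS_n(f)]\le\Big(\|f\|_\infty^2+\frac{\pi^2}{6}\|\Gamma(f)\|_\infty\Big)\cR_\L(n).
\end{equation}
Here $[0,\sqrt{\lambda_n}]$ is covered by $1+\lfloor\sqrt{\lambda_n}\rfloor$ windows of unit length, and $\cR_\L(n)$ is the largest number of frequencies $\sqrt{\lambda_j}$ in one window. If the eigenvalue counting function is $C\lambda^{m/2}+O(\lambda^{m/2-\eta})$, then \eqref{eq:source} gives $n^{-2}\var[\cS_n(f)]=O(n^{-1-\min\{1,2\eta\}/m})$. Related commutator estimates for Schr\"odinger operators appear in \cite{DL,CL}.

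On spheres and Zoll manifolds, the variance of $\cS_n(f)$ is known to be governed by the $H^{1/2}$ norm \cite{GO,LMO}. On smooth closed manifolds, an upper bound of this type can be obtained by combining \cite[Lemma 23]{GA} with \cite[Proposition 2.14]{LMO}.

\paragraph{Faster rates on structured spaces.}
DPPs with RMSE $n^{-1/2-1/m}$ exist on compact complex and symplectic manifolds \cite{LB,Kor}. The closest result to ours is due to Gupta, Tran and Ghosh \cite{GTG}. They reach this rate on smooth closed manifolds with wavelet kernels, and on geometric graphs sampled from such manifolds with heat and block kernels. Their constructions use separated nets and the volume growth of balls. Block kernels correspond to stratified sampling \cite{Haber}, which has also been analysed on metric measure spaces through cells of small diameter \cite{BCCGT}. Outside the determinantal class, multilevel control variates give the same rate from singular value decay alone, with weights that need not be positive \cite{Krieg}.

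\subsection{Our contributions: optimal kernels and sharp spectral bounds}

\paragraph{The optimal exponent on general spaces.}
Theorem \ref{thm:main} provides a deterministic projection kernel $\K$ of rank $O(n)$ such that
\[
\var[\hI_\K(f)]\lesssim\frac{\|f\|_2^2+\cE(f)}{n(1+\lambda_n)}
\qquad\text{for all $f$ of finite energy $\cE(f)$,}
\]
whenever the eigenvalues beyond $\lambda_n$ grow at least like some positive power. Since always $\cR_\L(n)\ge n/(1+\sqrt{\lambda_n})$, the bound \eqref{eq:source} gains at most a factor of order $\sqrt{\lambda_n}$ over independent sampling. We gain $\lambda_n$. We need no Weyl remainder, no carr\'e du champ and no boundedness of $f$. Unlike \cite{GTG}, we use no volume growth and no pointwise heat kernel estimate.

\paragraph{A converse to Neumann bracketing.}
A partition whose cells satisfy a Poincar\'e inequality forces the eigenvalues to be large. Theorem \ref{thm:partition} goes in the opposite direction. From the eigenvalues alone it produces a partition for which the summed Poincar\'e inequality holds with a constant of the optimal order. Our kernel is the block kernel of this partition.

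\paragraph{Sharp bounds for the spectral DPP.}
Theorem \ref{thm:spectral} concerns the process in \eqref{eq:source} itself. Given a pointwise bound on spectral windows, it replaces the Lipschitz-type norm by a truncated $H^{1/2}$ norm, without a carr\'e du champ. It also removes the Weyl remainder, on average over the cutoff and at explicitly chosen ranks. Theorem \ref{thm:manifold} proves a matching lower bound on every closed manifold. There the spectral estimator has RMSE at least of order $n^{-1/2-1/(2m)}$ for \emph{every} nonconstant observable.

\subsection{Structure of the paper}
Section \ref{sec:main} contains the statements, and Section \ref{sec:ideas} describes the methods and their sources. Standard facts are collected in Appendix \ref{app:background}. The proofs occupy Appendices \ref{app:optimal}--\ref{app:manifold}.

\section{Main results}\label{sec:main}

We use the framework of \cite{TGG}. Thus $\X$ is a locally compact separable metric space, $\mu$ is a Radon measure with full support, and $\L\ge0$ is self-adjoint on the real space $L^2(\mu)$. Its quadratic form is $\cE(f)=\|\L^{1/2}f\|_2^2$, and $\cE_1(f):=\cE(f)+\|f\|_2^2$. The hypotheses of \eqref{eq:source} are:
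\begin{enumerate}
\item[(A1)] $\cE$ is a regular symmetric Dirichlet form;
\item[(A2)] its non-killing part has a carr\'e du champ $\Gamma$ with respect to $\mu$;
\item[(A3)] the resolvent of $\L$ is compact.
\end{enumerate}
\emph{We assume (A1) and (A3) throughout. We use (A2) only in Theorem \ref{thm:spectral}(iii).}

Fix an orthonormal eigenbasis $(\phi_j)$ with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and put
\[
s_j:=\sqrt{\lambda_j},\qquad f_j:=\langle f,\phi_j\rangle,\qquad n_\L(\lambda):=\#\{j:\lambda_j\le\lambda\}.
\]
Indices of eigenvalues never exceed $\dim L^2(\mu)$.

\subsection{Optimal DPPs: variance control via eigenvalue growth}\label{sec:optimal}

In this subsection $\mu(\X)=1$, and $C_\gamma$ denotes constants that depend only on $\gamma$.

\begin{definition}[Spectral tail function]
For $\gamma>0$ and $1\le n\le\dim L^2(\mu)$, let
\[
\cT^{(\gamma)}_\L(n):=\sup_{j\ge n}\frac{(j/n)^\gamma}{1+\lambda_j}.
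\]
\end{definition}

This is comparable to $1/(1+\lambda_n)$ as soon as $1+\lambda_j\gtrsim(j/n)^\gamma(1+\lambda_n)$ for $j\ge n$. The exponent $\gamma$ may be arbitrarily small.

\begin{theorem}\label{thm:main}
Suppose that $T:=\cT^{(\gamma)}_\L(n)<\infty$. There is a projection kernel $\K$ of rank at most $C_\gamma n$ such that, for every $f\in L^2(\mu)$, the estimator $\hI_\K(f)$ is unbiased for $\int f\d\mu$ and
\[
\var[\hI_\K(f)]\le\frac{C_\gamma}{n}\sum_j\min\{1,T(1+\lambda_j)\}\,f_j^2 .
\]
In particular, $\var[\hI_\K(f)]\le C_\gamma T\,\cE_1(f)/n$ for every $f\in\cD(\cE)$.
\end{theorem}

\begin{corollary}\label{cor:weyl}
Suppose that $n_\L(\lambda)\le A(1+\lambda)^{m/2}$ for all $\lambda\ge0$, where $m>0$. For every $n\ge1$ there is a projection kernel $\K$ of rank at most $n$ such that $\hI_\K$ is unbiased and
\[
\E\Big[\Big|\hI_\K(f)-\int f\d\mu\Big|^2\Big]^{1/2}\le C_mA^{\sigma/m}\,n^{-\frac12-\frac\sigma m}\,\big\|(1+\L)^{\sigma/2}f\big\|_2
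\]
for all $\sigma\in[0,1]$ and $f\in\cD(\L^{\sigma/2})$. The constant $C_m$ depends only on $m$.
\end{corollary}

For the Neumann Laplacian on the cube, no randomized method has a better exponent \cite{Novak}. For the Laplacian on a closed manifold, the corollary recovers the quadrature rates of \cite{GTG}.

The kernel comes from the next theorem. For a finite measurable partition $\cP$ of $\X$, let $\E_\cP f$ be the function that equals the mean $f_A$ on each cell $A\in\cP$. Null cells are ignored.

\begin{theorem}\label{thm:partition}
Suppose that $T:=\cT^{(\gamma)}_\L(n)<\infty$. There is a partition $\cP$ with at most $C_\gamma n$ cells such that
\[
\|f-\E_\cP f\|_2^2\le C_\gamma T\,\cE_1(f)\qquad\text{for all }f\in\cD(\cE).
\]
\end{theorem}

By the min--max principle, no partition with $M$ cells satisfies this inequality with a constant below $1/(1+\lambda_{M+1})$. Hence $n_\L(\lambda)=O(\lambda^{m/2})$ holds \emph{if and only if}, for every $n$, some partition with at most $n$ cells has constant $O(n^{-2/m})$.

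\begin{remark}[Unweighted statistics]\label{rem:raw}
The estimate can also be put in the form \eqref{eq:source}. Suppose that $\mu$ has no atoms and let $\delta\in(0,1)$. There is a projection DPP $\cS$ whose intensity lies in $[n/2,n/\delta]$ outside a set of measure at most $C_\gamma\delta$, and which satisfies $\var[\cS(f)]\le C_\gamma\delta^{-1}nT\,\cE_1(f)$. If there is no killing and (A2) holds, then $\cE_1(f)\le\|f\|_\infty^2+\|\Gamma(f)\|_\infty$.
\end{remark}

\begin{remark}[Examples]
Theorem \ref{thm:main} applies to all finite weighted graphs, with constants independent of the graph. Corollary \ref{cor:weyl} applies to the standard Laplacian on the Sierpi\'nski gasket with $m=2\log3/\log5$ \cite{FS}. There (A2) fails, because energy measures are singular \cite{Kusuoka}. It also applies almost surely to the continuum random tree with $m=4/3$ \cite{CH}, and gives the RMSE $O(n^{-5/4})$ for observables of finite energy.
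\end{remark}

\begin{remark}[Computational cost]
Once the partition is known, a sample consists of one independent point from each cell. We prove that the partition exists. We make no claim about the cost of finding it, and we have not optimized $C_\gamma$.
\end{remark}

\subsection{Spectral DPPs: half a derivative and no Weyl remainder}\label{sec:spectral}

Now $\mu$ may be infinite. Let $\cS_n$ be the DPP with kernel $\K_n(x,y)=\sum_{k\le n}\phi_k(x)\phi_k(y)$, and let $\cS_0=\emptyset$. Set
\[
Q_s(f):=\sum_j\min\{s_j,s\}\,f_j^2 .
\]
This is finite on $L^2(\mu)$ and increases to $\|\L^{1/4}f\|_2^2$ as $s\to\infty$. For $l=0,\dots,\lfloor s_n\rfloor$, let $I_l:=\{k\le n:\ l\le s_n-s_k<l+1\}$. The pointwise counterpart of $\cR_\L(n)$ is
\[
\cR_\L^\infty(n):=\max_l\Big\|\sum_{k\in I_l}\phi_k^2\Big\|_\infty .
\]

\begin{theorem}\label{thm:spectral}
\begin{enumerate}
\item[(i)] If $\cR_\L^\infty(n)<\infty$, then for all $f\in L^2(\mu)$,
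\[
\var[\cS_n(f)]\le\big(\|f\|_2^2+30\,Q_{s_n}(f)\big)\,\cR_\L^\infty(n).
\]
\item[(ii)] Let $S>0$ and suppose that $D_S:=\|\sum_{s_k\le S}\phi_k^2\|_\infty<\infty$. For all $f\in L^2(\mu)$,
\[
\frac1S\int_0^S\var\big[\cS_{n_\L(s^2)}(f)\big]\d s\le30\,\frac{D_S}{S}\,Q_S(f).
\]
\item[(iii)] Assume (A2). Given $\theta>0$ and $n<\dim L^2(\mu)$, let $n'$ maximize $s_{k+1}-\theta k$ over $0\le k\le n$. For all bounded $f\in\cD(\cE)$ with bounded $\Gamma(f)$,
\[
\var[\cS_{n'}(f)]\le2\theta^{-1}\|f\|_\infty\|\Gamma(f)\|_\infty^{1/2}.
\]
If $n_\L(\lambda)\sim C\lambda^{m/2}$ with $m\ge1$, and $\theta=s_{n+1}/(2mn)$, then $n'/n\to1$ and $\theta^{-1}=O(n^{1-1/m})$.
\end{enumerate}
\end{theorem}

Part (iii) obtains, with no remainder estimate, the order $n^{1-1/m}$ that \cite{TGG} derives from the sharp remainder. In part (ii), a heat kernel bound $p_t(x,x)\le At^{-m/2}$ for $t\le1$ already gives $D_S/S\le eAS^{m-1}$ for $S\ge1$.

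\subsection{Spectral DPPs on manifolds: a matching lower bound}\label{sec:manifold}

Let $\cM$ be a smooth, closed, connected Riemannian manifold of dimension $m\ge2$ and volume one. Let $\mu$ be its volume measure and $\L=-\Delta$.

\begin{theorem}\label{thm:manifold}
There are $c,C,n_0>0$, depending only on $\cM$, such that for all $n\ge n_0$ and $f\in L^2(\mu)$,
\[
c\,n^{1-1/m}Q_{s_n}(f)\le\var[\cS_n(f)]\le C\,n^{1-1/m}Q_{s_n}(f).
\]
Moreover, for each nonconstant $f\in L^2(\mu)$, the sequence $n^{1+1/m}\var[\hI_{\K_n}(f)]$ has a positive lower limit. It is bounded if and only if $f\in H^{1/2}(\cM)$.
\end{theorem}

\section{Main ideas and key proof ingredients}\label{sec:ideas}

Running the diffusion for time $t$ changes $f$ by at most $2t\,\cE_1(f)$ in mean square. We would like to send every point to one of about $\tr e^{-t\L}$ destinations at this cost, and to group the points that share a destination. There are three obstacles.

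First, the trace gives no pointwise control of the heat kernel. We majorize the square root of its diagonal by an almost superharmonic function, using Rubio de Francia's iteration \cite{RdF}. We then stop the chain as soon as this function fails to drop sharply. The stopped laws are all dominated by one density, whose mass is comparable to the trace. Reversibility shows that stopping increases the cost only by a constant factor.

Second, rejection sampling with shared randomness, as in the rounding scheme of Kleinberg and Tardos \cite{KT}, gives clusters that are good for each $f$ on average. We need clusters that are good for all $f$ at once. We select them one at a time with the upper barrier of Batson, Spielman and Srivastava \cite{BSS}, in the higher-rank form of \cite{CHS}.

Third, covering the whole space in this way loses a logarithm. We therefore merge the cells of a finer partition, and keep the uncovered cells as they are. This divides the number of cells by $2^\ell$ and multiplies the Poincar\'e constant by only $O(\ell)$. For large fixed $\ell$, the growth of the eigenvalues absorbs that factor, and iteration removes the logarithm.

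For Theorem \ref{thm:spectral} we follow \cite{TGG} in estimating, one eigenfunction at a time, the part of $f\phi_k$ above the cutoff. The new step is to smooth $f$ at a scale given by the distance from $s_k$ to the cutoff, and to write the commutator so that no derivative falls on $\phi_k$. The lower bound in Theorem \ref{thm:manifold} combines the $f$-sum rule with Cauchy--Schwarz, in the spirit of the uncertainty inequality of Pitaevskii and Stringari \cite{PS}.

\section{AI statement}
This paper, including its proofs, was written by an AI system. No numerical experiments were performed.

\appendix

\section{Background}\label{app:background}

\subsection{Determinantal point processes}
The block kernel of a finite partition $\cP$ is $\K_\cP(x,y):=\sum_{A\in\cP}\mathbf 1_A(x)\mathbf 1_A(y)/\mu(A)$. It represents the projection $\E_\cP$. For $|\cP|$ points, $\det[\K_\cP(x_i,x_j)]$ vanishes if two of them share a cell, and equals $\prod_A\mu(A)^{-1}$ otherwise. So the DPP consists of independent points $X_A\sim\mu(\,\cdot\mid A)$, and
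\begin{equation}\label{eq:block}
\hI_{\K_\cP}(f)=\sum_A\mu(A)f(X_A),\qquad
\var[\hI_{\K_\cP}(f)]=\sum_A\mu(A)\int_A|f-f_A|^2\d\mu .
\end{equation}

Let $\Pi_n$ be the projection with kernel $\K_n$, and $\Pi_n^\perp:=1-\Pi_n$. We identify a function with its multiplication operator. If $\int f(x)^2\K_n(x,x)\d\mu<\infty$, then
\begin{equation}\label{eq:var}
\var[\cS_n(f)]=\|\Pi_n^\perp f\,\Pi_n\|_\HS^2=\sum_{k\le n}\|\Pi_n^\perp(f\phi_k)\|_2^2\le\int f(x)^2\K_n(x,x)\d\mu .
\end{equation}

\subsection{Energy measures}\label{app:energy}
The following facts hold under (A1); see \cite[Sections 1.4, 2.1, 3.2 and 5.6]{FOT}. Elements of $\cD(\cE)$ are taken quasi-continuous. The space $\cD_b:=\cD(\cE)\cap L^\infty(\mu)$ is an algebra and is $\cE_1$-dense in $\cD(\cE)$. For $g,v\in\cD_b$ there is a finite signed measure $\nu_{g,v}$ with
\begin{equation}\label{eq:energy}
2\int u\d\nu_{g,v}=\cE(gu,v)+\cE(g,uv)-\cE(u,gv),\qquad u\in\cD_b .
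\end{equation}
The measure $\nu_g:=\nu_{g,g}$ is positive, and
\begin{equation}\label{eq:cs}
\nu_g(\X)\le\cE(g),\qquad\Big|\int u\d\nu_{g,v}\Big|^2\le\cE(v)\int u^2\d\nu_g .
\end{equation}
An upper bound that holds $\mu$-almost everywhere for a quasi-continuous function holds quasi-everywhere, and hence $\nu_g$-almost everywhere.

\section{Proofs from Subsection \ref{sec:optimal}}\label{app:optimal}

Here $\mu(\X)=1$ and $P_t:=e^{-t(1+\L)}$. For a finite partition $\cP$, let $\eps(\cP)$ be the best constant in
\[
\|f-\E_\cP f\|_2^2\le\eps(\cP)\,\cE_1(f),\qquad f\in\cD(\cE).
\]
Let $\eps(M)$ be the infimum of $\eps(\cP)$ over partitions with at most $M$ cells. For $F:\X\to\R^r$, we write $\cE_1(F)$ for the sum of $\cE_1$ over its coordinates.

\subsection{Technical lemmas}

\begin{lemma}[A dominated Markov kernel]\label{lm:dominated}
Let $t>0$ and $22(1+\tr P_t)\le Z<\infty$. There are a probability density $\pi>0$ and a Markov transition density $q$, both with respect to $\mu$, such that $q(x,y)\le Z\pi(y)$ almost everywhere and
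\[
\iint|f(x)-f(y)|^2q(x,y)\d\mu(x)\d\mu(y)\le24\,t\,\cE_1(f),\qquad f\in\cD(\cE).
\]
\end{lemma}

\begin{proof}
All transition laws below are absolutely continuous, so we ignore null sets.

\emph{Step 1: a conservative chain.} The operator $P_t$ has the kernel
\[
p_0(x,y)=\sum_je^{-t(1+\lambda_j)}\phi_j(x)\phi_j(y),
\]
which is nonnegative by (A1). The function $\kappa:=1-P_t1$ takes values in $[1-e^{-t},1]$. Put
\[
p(x,y):=p_0(x,y)+\frac{\kappa(x)\kappa(y)}{\int\kappa\d\mu},\qquad
h^2:=\sum_je^{-t(1+\lambda_j)}\phi_j^2+\frac{\kappa^2}{\int\kappa\d\mu},\qquad h\ge0 .
\]
Then $p$ is a symmetric Markov transition density. We have $h\ge1-e^{-t}$ and $\|h\|_2^2\le1+\tr P_t$. By Cauchy--Schwarz, $p(x,y)\le h(x)h(y)$. Let $P$ be the operator with kernel $p$. Since $P\ge P_t$ as quadratic forms,
\begin{equation}\label{eq:onestep}
\iint|f(x)-f(y)|^2p(x,y)\d\mu\d\mu=2\langle f,(1-P)f\rangle\le2t\,\cE_1(f).
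\end{equation}
Define $g:=\sum_{k\ge0}2^{-k}P^kh$. As $P$ is a positivity preserving contraction of $L^2(\mu)$,
\[
g\ge h,\qquad Pg\le2g,\qquad\|g\|_2^2\le4(1+\tr P_t).
\]

\emph{Step 2: stopping.} Let $(X_k)$ be the Markov chain with transition density $p$, and set
\[
\zeta:=\min\{k\ge1:\ g(X_k)\ge g(X_{k-1})/4\}.
\]
This time is finite, because $g(X_0)<\infty$ and $g$ is bounded away from zero. Given $X_0=x$, the point $X_\zeta$ has the density
\[
q(x,y)=\E_x\sum_{k=0}^{\zeta-1}p(X_k,y)\,\mathbf 1\{g(X_k)\le4g(y)\}.
\]
Each of the numbers $g(X_1),\dots,g(X_{\zeta-1})$ is less than a quarter of its predecessor. So the values $g(X_k)$, $k<\zeta$, that do not exceed $4g(y)$ sum to at most $\frac{16}3g(y)$. Since $p(x,y)\le g(x)g(y)$, we get $q(x,y)\le\frac{16}3g(y)^2$. With $\pi:=g^2/\|g\|_2^2$, this gives $q(x,y)\le Z\pi(y)$.

\emph{Step 3: the cost.} Start the chain from $\mu$. By reversibility, conditionally on $X_k$, the sequence $X_k,X_{k-1},\dots,X_0$ is again a chain with transition density $p$. The event $\{\zeta>k\}$ says that $g$ grows by a factor greater than $4$ at each of its $k$ steps. By Markov's inequality and $Pg\le2g$, each such step has conditional probability at most $1/2$. Thus $\mathbb P(\zeta>k\mid X_k)\le2^{-k}$.

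Given $X_k$, the point $X_{k+1}$ is independent of $\{\zeta>k\}$. By \eqref{eq:onestep},
\[
\E\big[\mathbf 1\{\zeta>k\}\,|f(X_{k+1})-f(X_k)|^2\big]\le2^{-k}\cdot2t\,\cE_1(f).
\]
Now $f(X_\zeta)-f(X_0)=\sum_{k\ge0}\mathbf 1\{\zeta>k\}(f(X_{k+1})-f(X_k))$. Minkowski's inequality and $(\sum_{k\ge0}2^{-k/2})^2<12$ finish the proof.
\end{proof}

We use the domination as follows. Draw $z$ with density $\pi$ and, independently, $U$ uniformly from $[0,1]$. Say that $(z,U)$ \emph{accepts} a probability density $\rho\le Z\pi$ if $U\le\rho(z)/(Z\pi(z))$. For every measurable $c\ge0$,
\begin{equation}\label{eq:accept}
\E\big[c(z)\,\mathbf 1\{(z,U)\text{ accepts }\rho\}\big]=\frac1Z\int c\,\rho\d\mu .
\end{equation}
In particular, the acceptance probability is $1/Z$.

\begin{lemma}[One cluster]\label{lm:cluster}
Let $t,Z$ be as in Lemma \ref{lm:dominated}. Let $\cP$ be a finite partition, and let $\cF\subset\cP$ have $|\cF|\ge2Z$. For every $F\in\cD(\cE)^r$ there is a union $C$ of at least $|\cF|/(2Z)$ cells of $\cF$ such that
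\[
\int_C|F-F_C|^2\d\mu\le\frac{96(\eps(\cP)+t)}{Z}\,\cE_1(F).
\]
\end{lemma}

\begin{proof}
We may assume $F\ne0$, so that $B:=48(\eps(\cP)+t)\cE_1(F)>0$. For $A\in\cP$ put
\[
q_A(y):=\frac1{\mu(A)}\int_Aq(x,y)\d\mu(x)\le Z\pi(y),\qquad c_A(y):=\int_A|F-F(y)|^2\d\mu .
\]
Let $X\sim\mu$. Given $X$, draw $Y$ with density $q(X,\cdot)$, and independently draw $X'$ from $\mu$ conditioned on the cell of $X$. Then
\begin{align*}
\sum_{A\in\cP}\int c_Aq_A\d\mu&=\E|F(X')-F(Y)|^2\\
&\le2\,\E|F(X')-F(X)|^2+2\,\E|F(X)-F(Y)|^2\\
&\le4\|F-\E_\cP F\|_2^2+48\,t\,\cE_1(F)\le B .
\end{align*}
Let $\cG$ be the set of $A\in\cF$ such that $(z,U)$ accepts $q_A$. By \eqref{eq:accept}, $\E|\cG|=|\cF|/Z$ and $\E\sum_{A\in\cG}c_A(z)\le B/Z$. Hence some outcome satisfies
\[
|\cG|\ge\frac{|\cF|}{2Z}+\frac{|\cF|}{2B}\sum_{A\in\cG}c_A(z).
\]
For this outcome, $|\cG|\ge k:=\lceil|\cF|/(2Z)\rceil$, and the average of $c_A(z)$ over $\cG$ is at most $2B/|\cF|$. Let $C$ be the union of the $k$ cells of $\cG$ with the smallest $c_A(z)$. Since $k\le|\cF|/Z$,
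\[
\int_C|F-F_C|^2\d\mu\le\int_C|F-F(z)|^2\d\mu\le\frac{2Bk}{|\cF|}\le\frac{2B}Z .\qedhere
\]
\end{proof}

The next lemma is the upper barrier step of \cite{BSS,CHS}. We include its proof. For a symmetric matrix $S\prec u$, write $\Psi_u(S):=\tr(u-S)^{-1}$.

\begin{lemma}[Upper barrier]\label{lm:barrier}
Let $S\prec u$ and $\delta>0$. There is a matrix $W\succ0$ with $\tr W\le\delta^{-1}+\Psi_u(S)$ and the following property. If $H\succeq0$ and $\tr(HW)\le1$, then
\[
S+H\prec u+\delta\qquad\text{and}\qquad\Psi_{u+\delta}(S+H)\le\Psi_u(S).
\]
\end{lemma}

\begin{proof}
Put $G:=(u+\delta-S)^{-1}$ and $d:=\Psi_u(S)-\tr G$. The resolvent identity gives $d\ge\delta\tr G^2>0$. So $W:=G^2/d+G$ satisfies the trace bound.

Let $H\ne0$ be as in the statement, the case $H=0$ being clear. Put $a:=\tr(HG)$. Then $0<\tr(HG^2)\le(1-a)d$, so $a<1$. We have $0\preceq G^{1/2}HG^{1/2}\preceq a$, which gives $S+H\prec u+\delta$. Since $(1-x)^{-1}\le1+x/(1-a)$ on $[0,a]$,
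\[
(u+\delta-S-H)^{-1}\preceq G+\frac{GHG}{1-a}.
\]
The trace of the right side is at most $\tr G+d=\Psi_u(S)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:partition}}

Fix $n$, $\gamma$ and $T$. Let $c_\gamma:=\int_0^\infty e^{-x^\gamma}\d x$ and $b:=\lceil22(2+c_\gamma)\rceil$. For integers $k\ge1$ set
\[
t_k:=Tk^{-\gamma},\qquad Z_k:=bnk,\qquad r_k:=\min\{nk,\dim L^2(\mu)\}.
\]
For $j\ge n$, the definition of $T$ gives $t_k(1+\lambda_j)\ge(j/(nk))^\gamma$. Hence $\tr P_{t_k}\le n+c_\gamma nk$, and Lemmas \ref{lm:dominated} and \ref{lm:cluster} apply to $(t_k,Z_k)$.

Let $\Phi_k:=\big((1+\lambda_j)^{-1/2}\phi_j\big)_{j\le r_k}$. Its coordinates are orthonormal for $\cE_1$. Since $t_k(1+\lambda_j)\ge1$ for $j>nk$, every $f\in\cD(\cE)$ can be written as
\begin{equation}\label{eq:split}
f=v\cdot\Phi_k+f',\qquad|v|^2\le\cE_1(f),\qquad\|f'\|_2^2\le t_k\,\cE_1(f).
\end{equation}

\begin{lemma}[Coarsening]\label{lm:coarsen}
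Let $k,\ell\ge1$ be integers, and let $\cP$ be a finite partition. There is a partition $\cP'$ with
\[
|\cP'|\le2\ell Z_k+\max\{2Z_k,e^{-\ell}|\cP|\},\qquad\eps(\cP')\le1200\,\ell\,(\eps(\cP)+t_k).
\]
\end{lemma}

\begin{proof}
Drop the index $k$ and write $\eta:=96(\eps(\cP)+t)$. For a set $C$ of positive measure, define the $r\times r$ matrix
\[
H_C:=\eta^{-1}\int_C(\Phi-\Phi_C)(\Phi-\Phi_C)^\top\d\mu .
\]
We select disjoint unions $C_1,C_2,\dots$ of cells of $\cP$. With $S_i:=H_{C_1}+\dots+H_{C_i}$ and $u_i:=2+2i/Z$, we maintain
\begin{equation}\label{eq:invariant}
S_i\prec u_i,\qquad\Psi_{u_i}(S_i)\le Z/2 .
\end{equation}
This holds for $S_0=0$, because $r\le Z$.

Let $\cF_i$ be the set of cells not used in the first $i$ steps. Stop if $|\cF_i|<2Z$ or $i=2\ell Z$. Otherwise apply Lemma \ref{lm:barrier} to $S_i$ and $u_i$ with $\delta=2/Z$. This gives $W$ with $\tr W\le Z$. The function $F:=W^{1/2}\Phi$ has $\cE_1(F)=\tr W$. Lemma \ref{lm:cluster} provides a union $C_{i+1}$ of at least $|\cF_i|/(2Z)$ cells of $\cF_i$ with
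\[
\tr(H_{C_{i+1}}W)=\eta^{-1}\int_{C_{i+1}}|F-F_{C_{i+1}}|^2\d\mu\le\frac{\tr W}Z\le1 .
\]
So \eqref{eq:invariant} holds for $i+1$.

Let $\cP'$ consist of the selected sets and the unused cells. Since $|\cF_i|\le(1-\frac1{2Z})^i|\cP|$, the bound on $|\cP'|$ follows. The final matrix satisfies $S_i\prec2+4\ell\le6\ell$.

Decompose $f$ as in \eqref{eq:split}. The unused cells contribute at most $\eps(\cP)\cE_1(f)$ to $\|f-\E_{\cP'}f\|_2^2$. The selected sets contribute at most
\[
2\eta\,v^\top S_iv+2\|f'\|_2^2\le(12\ell\eta+2t)\,\cE_1(f).
\]
The sum of the two is at most $1200\,\ell(\eps(\cP)+t)\cE_1(f)$.
\end{proof}

To start the iteration we need a crude bound. Only its exponent matters.

\begin{lemma}[A polynomial bound]\label{lm:crude}
Let $a:=\lceil1+1/\gamma\rceil$ and $\beta:=\gamma/(a+1)$. Then $\sup_{M\ge1}M^\beta\eps(M)<\infty$.
\end{lemma}

\begin{proof}
Fix $k\ge1$. Apply Lemma \ref{lm:dominated} with $t:=t_{k^a}$ and $Z:=Z_{k^a}$, and draw $kZ$ independent pairs $(z_i,U_i)$. Put $x$ in cell $i$ if $(z_i,U_i)$ is the first pair that accepts $q(x,\cdot)$. Points accepted by no pair form one more cell. Call this random partition $\cP$.

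By \eqref{eq:accept}, a given $x$ lies in the last cell with probability at most $e^{-k}$. Conditionally on the complementary event, the point $z_i$ of its cell has density $q(x,\cdot)$. Approximate $\Phi_k$ by $\Phi_k(z_i)$ on cell $i$ and by $0$ on the last cell. This gives
\[
\E\|\Phi_k-\E_\cP\Phi_k\|_2^2\le24\,t\,\cE_1(\Phi_k)+e^{-k}\|\Phi_k\|_2^2\le nk\big(24Tk^{-a\gamma}+e^{-k}\big).
\]
Fix an outcome that satisfies this bound. By \eqref{eq:split} and $a\gamma\ge1+\gamma$,
\[
\eps(bnk^{a+1}+1)\le48nTk^{-\gamma}+2nke^{-k}+2Tk^{-\gamma}=O(k^{-\gamma})\qquad(k\to\infty).
\]
The claim follows because $\eps(M)$ is nonincreasing and at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:partition}]
Choose an integer $\ell\ge3$, depending only on $\gamma$, such that $\Lambda:=1200\,\ell$ and $R:=2^\ell$ satisfy $\Lambda R^{-\beta}\le1/2$. Put $M_k:=4\ell Z_k$, so that $M_{Rk}=RM_k$. Each of the numbers $2\ell Z_k$, $2Z_k$ and $e^{-\ell}M_{Rk}=(2/e)^\ell M_k$ is at most $M_k/2$. Lemma \ref{lm:coarsen} therefore gives
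\[
\eps(M_k)\le\Lambda\big(\eps(M_{Rk})+Tk^{-\gamma}\big),\qquad k\ge1 .
\]
Iterating $J$ times from $k=1$, we obtain
\[
\eps(M_1)\le\Lambda T\sum_{i=0}^{J-1}(\Lambda R^{-\gamma})^i+\Lambda^J\eps(R^JM_1).
\]
The sum is at most $2$, since $\beta\le\gamma$. By Lemma \ref{lm:crude}, the last term is $O(2^{-J})$. Letting $J\to\infty$ gives $\eps(M_1)\le2\Lambda T$. Hence some partition with at most $M_1=4\ell bn$ cells has $\eps(\cP)\le3\Lambda T$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:weyl}}

\begin{proof}[Proof of Theorem \ref{thm:main} and Remark \ref{rem:raw}]
Start with the partition of Theorem \ref{thm:partition}. Suppose that a cell has mass greater than $2/n$ and is not an atom. It contains an atom of mass greater than $1/n$ or a subset of mass in $[1/n,2/n]$. Split that piece off, and repeat. The pieces are disjoint and have mass at least $1/n$, so there are at most $n$ splits.

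In the resulting partition $\cP$, every cell is an atom or has mass at most $2/n$. Refinement does not increase $\eps(\cP)$. Take $\K:=\K_\cP$. Atoms contribute nothing to \eqref{eq:block}, so
\[
\var[\hI_\K(f)]\le\frac2n\|f-\E_\cP f\|_2^2 .
\]
Write $f=f'+f''$, where $f'$ contains the modes with $T(1+\lambda_j)\le1$. Then $\|f-\E_\cP f\|_2^2\le2C_\gamma T\cE_1(f')+2\|f''\|_2^2$, which proves the theorem.

For the remark, delete from $\K_\cP$ the blocks with $\mu(A)<\delta/n$. Their total mass is at most $C_\gamma\delta$. The intensity on a remaining cell is $1/\mu(A)\in[n/2,n/\delta]$, and
\[
\var[\cS(f)]=\sum_{\mu(A)\ge\delta/n}\frac1{\mu(A)}\int_A|f-f_A|^2\d\mu\le\frac n\delta\,\eps(\cP)\,\cE_1(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weyl}]
Take $\gamma=2/m$. If $\dim L^2(\mu)\le n$, the partition into atoms gives zero error. Assume otherwise.

Since $j\le n_\L(\lambda_j)$, we have $1+\lambda_j\ge(j/A)^{2/m}$, and so $\cT^{(\gamma)}_\L(n_1)\le(A/n_1)^{2/m}$ for every $n_1$. Let $C_\gamma\ge1$ be the constant of Theorem \ref{thm:main}. If $n\ge C_\gamma$, apply that theorem with $n_1=\lfloor n/C_\gamma\rfloor$, and use $\min\{1,x\}\le x^\sigma$. If $n<C_\gamma$, take $\K\equiv1$. The variance is then at most $\|f\|_2^2\le A^{2\sigma/m}\|(1+\L)^{\sigma/2}f\|_2^2$.
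\end{proof}

\section{Proofs from Subsection \ref{sec:spectral}}\label{app:spectral}

The variance vanishes when $n=\dim L^2(\mu)$, so we assume $n<\dim L^2(\mu)$. For $\tau>0$ put $\omega_\tau(f):=\sum_j\min\{1,\lambda_j/\tau^2\}f_j^2$. This is nonincreasing in $\tau$. Integrating term by term gives
\begin{equation}\label{eq:omega}
Q_S(f)\le\int_0^S\omega_\tau(f)\d\tau\le2Q_S(f).
\end{equation}

\subsection{Technical lemmas}

The first lemma isolates the argument of \cite[Lemma B.3]{TGG}.

\begin{lemma}\label{lm:resolvent}
Let $k\le n$ and $s_k<s:=s_{n+1}$. Suppose that $w\in\cD(\cE)$ satisfies
\[
|\cE(w,v)-\lambda_k\langle w,v\rangle|\le a\,\cE(v)^{1/2}+b\|v\|_2\qquad\text{for all }v\in\cD(\cE).
\]
Then $\|\Pi_n^\perp w\|_2\le(as+b)/(s^2-s_k^2)$.
\end{lemma}

\begin{proof}
Take $v=(\L-\lambda_k)^{-1}\Pi_n^\perp w$ in the range of $\Pi_n^\perp$. The left side equals $\|\Pi_n^\perp w\|_2^2$. Both $1/(x^2-s_k^2)$ and $x/(x^2-s_k^2)$ decrease on $[s,\infty)$. So the right side is at most $(as+b)(s^2-s_k^2)^{-1}\|\Pi_n^\perp w\|_2$.
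\end{proof}

For $f\in L^2(\mu)$ let $g_\tau:=\sum_{s_j<\tau}f_j\phi_j$. When $g_\tau$ is bounded, define the positive measure
\[
\mathfrak m_\tau:=3(f-g_\tau)^2\mu+12\tau^{-2}\nu_{g_\tau}+3\tau^{-4}(\L g_\tau)^2\mu .
\]
It depends only on $f$ and $\tau$. By \eqref{eq:cs}, its mass is at most $15\,\omega_\tau(f)$. By the last fact in Appendix \ref{app:energy}, for any finite set $I$ of indices of bounded eigenfunctions,
\begin{equation}\label{eq:mass}
\int\sum_{k\in I}\phi_k^2\d\mathfrak m_\tau\le15\,\omega_\tau(f)\Big\|\sum_{k\in I}\phi_k^2\Big\|_\infty .
\end{equation}

\begin{lemma}\label{lm:leak}
Suppose that $\phi_1,\dots,\phi_n$ are bounded. If $k\le n$ and $0<\tau\le s_{n+1}-s_k$, then
\[
\|\Pi_n^\perp(f\phi_k)\|_2^2\le\int\phi_k^2\d\mathfrak m_\tau .
\]
\end{lemma}

\begin{proof}
Since $\tau\le s_{n+1}$, the function $g:=g_\tau$ is a combination of $\phi_1,\dots,\phi_n$. So it is bounded and belongs to $\cD(\L)$. For $v\in\cD_b$, identity \eqref{eq:energy} with $u=\phi_k$ reads
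\[
\cE(g\phi_k,v)-\lambda_k\langle g\phi_k,v\rangle=2\int\phi_k\d\nu_{g,v}-\langle\phi_k\L g,v\rangle .
\]
By \eqref{eq:cs} and the density of $\cD_b$, Lemma \ref{lm:resolvent} applies to $w=g\phi_k$ with
\[
a=2\Big(\int\phi_k^2\d\nu_g\Big)^{1/2},\qquad b=\|\phi_k\L g\|_2 .
\]
With $s=s_{n+1}$ we have $s^2-s_k^2\ge\tau s\ge\tau^2$. Therefore
\[
\|\Pi_n^\perp(f\phi_k)\|_2\le\|(f-g)\phi_k\|_2+a/\tau+b/\tau^2 .
\]
Square this and use $(x+y+z)^2\le3(x^2+y^2+z^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spectral}}

\begin{proof}
(i) The indices in $I_0$ contribute at most $\cR_\L^\infty(n)\|f\|_2^2$ to \eqref{eq:var}. For $k\in I_l$ with $l\ge1$, apply Lemma \ref{lm:leak} with $\tau=l$. By \eqref{eq:mass}, $I_l$ contributes at most $15\,\cR_\L^\infty(n)\omega_l(f)$. Monotonicity and \eqref{eq:omega} give $\sum_{1\le l\le s_n}\omega_l(f)\le2Q_{s_n}(f)$.

\medskip
(ii) Let $s\in(0,S)$ differ from all $s_j$, and let $n=n_\L(s^2)$. Lemma \ref{lm:leak} applies to each $k\le n$ with $\tau=s-s_k$. Integrate over $s$ and change variables in each term:
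\[
\int_0^S\var[\cS_{n_\L(s^2)}(f)]\d s\le\sum_{s_k\le S}\int_0^{S-s_k}\!\!\int\phi_k^2\d\mathfrak m_\tau\d\tau
\le\int_0^S\!\!\int\sum_{s_k\le S}\phi_k^2\d\mathfrak m_\tau\d\tau .
\]
Now use \eqref{eq:mass} and \eqref{eq:omega}.

\medskip
(iii) Put $G:=\|\Gamma(f)\|_\infty^{1/2}$. By \cite[Lemmas B.1 and B.2]{TGG}, multiplication by $f$ preserves $\cD(\cE)$, and
\[
|\cE(fu,v)-\cE(u,fv)|\le G\big(\|u\|_2\,\cE(v)^{1/2}+\|v\|_2\,\cE(u)^{1/2}\big),\qquad u,v\in\cD(\cE).
\]
The choice of $n'$ gives $s_{n'+1}-s_k\ge\theta(n'+1-k)$ for $1\le k\le n'$. Apply Lemma \ref{lm:resolvent} at rank $n'$ with $w=f\phi_k$, $a=G$ and $b=Gs_k$. We obtain $\|\Pi_{n'}^\perp(f\phi_k)\|_2\le G/(\theta(n'+1-k))$. This norm is also at most $\|f\|_\infty$. Hence
\[
\var[\cS_{n'}(f)]\le\int_0^\infty\min\Big\{\|f\|_\infty^2,\frac{G^2}{\theta^2x^2}\Big\}\d x=\frac{2\|f\|_\infty G}\theta .
\]
Under the Weyl law, $s_j\sim(j/C)^{1/m}$, so $\theta^{-1}=O(n^{1-1/m})$. Also, uniformly in $0\le k\le n$,
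\[
\frac{s_{k+1}-\theta k}{s_{n+1}}=\psi(k/n)+o(1),\qquad\psi(x):=x^{1/m}-\frac x{2m}.
\]
Since $\psi$ is strictly increasing on $[0,1]$, the maximizer satisfies $n'/n\to1$.
\end{proof}

\section{Proofs from Subsection \ref{sec:manifold}}\label{app:manifold}

Implicit constants depend only on $\cM$ and on fixed vector fields. We take $n$ large, and write $s:=s_n$, $\Pi:=\Pi_n$ and $\K(x):=\K_n(x,x)$.

\subsection{Consequences of the local Weyl law}

The local Weyl law \cite{Hor} and its differentiated form \cite{Xu} state that, uniformly on $\cM$ and for $u\ge1$,
\begin{gather*}
\sum_{s_j\le u}\phi_j^2=c_mu^m+O(u^{m-1}),\qquad\sum_{s_j\le u}\phi_j\nabla\phi_j=O(u^m),\\
\sum_{s_j\le u}|\nabla\phi_j|^2=c_m'u^{m+2}+O(u^{m+1}),
\end{gather*}
with constants $c_m,c_m'>0$. So the sums of $\phi_j^2$ and of $|\nabla\phi_j|^2$ over $s-1<s_j\le s$ are $O(s^{m-1})$ and $O(s^{m+1})$. With Cauchy--Schwarz, this controls the terms with $j>n$ and $s_j=s$. Since $\int\K\d\mu=n$, we obtain
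\begin{equation}\label{eq:weyl}
n\asymp s^m,\qquad\|\K-n\|_\infty\lesssim s^{m-1},\qquad\|\nabla\K\|_\infty\lesssim s^m,\qquad\cR_\L^\infty(n)\lesssim s^{m-1}.
\end{equation}

\begin{lemma}\label{lm:field}
For a fixed smooth vector field $Y$, we have $\|\Pi^\perp Y\Pi\|_{L^2\to L^\infty}\lesssim s^{(m+1)/2}$.
\end{lemma}

\begin{proof}
Let $E_0$ project onto the $\phi_j$ with $j>n$ and $s_j<s+1$. For $\tau=1,2,4,\dots$, let $E_\tau$ project onto those with $s+\tau\le s_j<s+2\tau$. The local Weyl law gives
\[
\|E_0\|_{L^2\to L^\infty}^2\lesssim s^{m-1},\qquad\|E_\tau\|_{L^2\to L^\infty}^2\lesssim\tau(s+\tau)^{m-1}.
\]
Below, $\|\cdot\|$ is the operator norm on $L^2$. Since $\|Y\Pi\|\lesssim s$, the term $E_0Y\Pi$ satisfies the required bound.

The differential operator $\L^m[\L,Y]$ has order at most $2m+2$. By elliptic regularity, $\|\L^m[\L,Y]\Pi\|\lesssim s^{2m+2}$. For $\tau\ge1$, comparing matrix entries shows that
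\[
E_\tau Y\Pi=\int_0^\infty e^{-t\L}E_\tau[\L,Y]\,e^{t\L}\Pi\d t .
\]
Since $(s+\tau)^2-s^2\ge s\tau$, it follows that
\[
\|E_\tau Y\Pi\|\le\frac{\|E_\tau[\L,Y]\Pi\|}{s\tau}\lesssim\frac s\tau\Big(\frac s{s+\tau}\Big)^{2m}.
\]
Thus $\|E_\tau Y\Pi\|_{L^2\to L^\infty}\lesssim\tau^{-1/2}s^{(m+1)/2}$, and we sum over dyadic $\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:manifold}}

\begin{proof}
For fixed $n$, both $\var[\cS_n(f)]$ and $Q:=Q_s(f)$ are continuous on $L^2(\mu)$ and unchanged by adding a constant to $f$. For the two-sided bound we may therefore assume that $f$ is a nonzero finite combination of eigenfunctions with mean zero. Then $\|f\|_2^2\le Q/s_2$. The upper bound follows from Theorem \ref{thm:spectral}(i) and \eqref{eq:weyl}.

For the lower bound, set
\[
g:=\sum_{j\ge2}\frac{\min\{s_j,s\}}{\lambda_j}f_j\phi_j,\qquad Du:=\L(gu)-g\L u=(\L g)u-2\nabla g\cdot\nabla u .
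\]
The definition of $g$ gives
\begin{equation}\label{eq:g}
\int\nabla f\cdot\nabla g\d\mu=Q,\qquad\|\nabla g\|_2^2\le\|f\|_2^2\lesssim Q,\qquad\|\L g\|_2^2\le\min\{sQ,\cE(f)\}.
\end{equation}

\emph{Step 1: the sum rule.} Integration by parts gives $\langle f\phi_k,D\phi_k\rangle=\int\phi_k^2\,\nabla f\cdot\nabla g\d\mu$. Also $\langle D\phi_k,\phi_j\rangle=(\lambda_j-\lambda_k)\langle g\phi_k,\phi_j\rangle$ is antisymmetric in $j,k$, while $\langle f\phi_k,\phi_j\rangle$ is symmetric. Hence $\sum_{k\le n}\langle\Pi(f\phi_k),D\phi_k\rangle=0$, and
\begin{equation}\label{eq:sumrule}
\int\K\,\nabla f\cdot\nabla g\d\mu=\sum_{k\le n}\langle\Pi^\perp(f\phi_k),D\phi_k\rangle\le\var[\cS_n(f)]^{1/2}\,\|\Pi^\perp D\Pi\|_\HS .
\end{equation}

\emph{Step 2: the left side is at least $nQ/2$.} Write $f=f'+f''$, where $f'$ contains the modes with $s_j\le s$. Then $\|\nabla f'\|_2^2\le sQ$ and $\|f''\|_2^2\le Q/s$. By \eqref{eq:weyl} and \eqref{eq:g},
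\begin{align*}
\Big|\int(\K-n)\nabla f'\cdot\nabla g\d\mu\Big|&\lesssim s^{m-1/2}Q,\\
\Big|\int(\K-n)\nabla f''\cdot\nabla g\d\mu\Big|&=\Big|\int f''\big((\K-n)\L g-\nabla\K\cdot\nabla g\big)\d\mu\Big|\lesssim s^{m-1/2}Q .
\end{align*}
So the left side of \eqref{eq:sumrule} equals $nQ(1+O(s^{-1/2}))$, uniformly in $f$.

\emph{Step 3: $\|\Pi^\perp D\Pi\|_\HS^2\lesssim s^{m+1}Q$.} First, $\|(\L g)\Pi\|_\HS^2=\int(\L g)^2\K\d\mu\lesssim s^{m+1}Q$.

Using local orthonormal frames and smooth cutoffs whose squares sum to one, fix finitely many smooth vector fields $Y_i$ with $\nabla u\cdot\nabla v=\sum_i(Y_iu)(Y_iv)$. It remains to bound $\|\Pi^\perp aY\Pi\|_\HS$, where $Y=Y_i$ and $a=Yg$.

By \eqref{eq:g} and elliptic regularity, the linear map $f\mapsto a$ satisfies $\|a\|_2\lesssim\|f\|_2$ and $\cE(a)\lesssim\|\L g\|_2^2\le\cE(f)$. Split $f$ into the modes below and above the frequency $\tau$, and let $a'$ and $a''$ be the images of the two parts. Then
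\[
\omega_\tau(a)\le2\tau^{-2}\cE(a')+2\|a''\|_2^2\lesssim\omega_\tau(f).
\]
By \eqref{eq:omega}, $Q_s(a)\lesssim Q$. The upper bound already proved gives $\|\Pi^\perp a\Pi\|_\HS^2\lesssim s^{m-1}Q$. Insert $\Pi+\Pi^\perp$ between $a$ and $Y$, and use Lemma \ref{lm:field}:
\[
\|\Pi^\perp aY\Pi\|_\HS\le\|\Pi^\perp a\Pi\|_\HS\|Y\Pi\|+\|a\|_2\|\Pi^\perp Y\Pi\|_{L^2\to L^\infty}\lesssim(s^{m+1}Q)^{1/2}.
\]

Substituting Steps 2 and 3 into \eqref{eq:sumrule} gives $\var[\cS_n(f)]\gtrsim n^2Q/s^{m+1}\asymp n^{1-1/m}Q$.

\emph{Step 4: the estimator.} Let $f\in L^2(\mu)$ be nonconstant. By \eqref{eq:weyl}, $\|1/\K-1/n\|_\infty\lesssim n^{-1-1/m}$. Apply the last inequality of \eqref{eq:var} to $(1/\K-1/n)f$. This yields
\[
\var[\hI_{\K_n}(f)]^{1/2}=n^{-1}\var[\cS_n(f)]^{1/2}+O\big(n^{-1/2-1/m}\|f\|_2\big).
\]
Since $Q_{s_n}(f)\ge Q_{s_2}(f)>0$, the error term is negligible. Therefore $n^{1+1/m}\var[\hI_{\K_n}(f)]\asymp Q_{s_n}(f)$ for all large $n$. The right side increases to $\sum_js_jf_j^2\in(0,\infty]$, which is finite exactly when $f\in H^{1/2}(\cM)$.
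\end{proof}

\end{document}
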